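# Convex Generalized Semi-Infinite Programming: A short proof of Kuhn-Tucker sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Still's theorem that Kuhn-Tucker points of convex generalized semi-infinite problems (GSIP) are global minimizers. It is assumed that the data are differentiable, the objective is convex, the constraint function is jointly concave, and the index set mapping is concave with bounded values. The proof uses no auxiliary lemma, no implicit function theorem and no passage from local to global optimality. Two hypotheses of the original theorem turn out to be superfluous: the linear independence condition in the lower level and the convexity of the lower level constraint functions. When these two are kept, a second short argument also covers unbounded index sets.

**Keywords:** Generalized semi-infinite programming, sufficient optimality conditions, concave set-valued mappings

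**Mathematics Subject Classification:** 90C34, 90C25, 90C46

## 1 Introduction

The subject of this note is the problem

$$\text{GSIP:}\quad \min\ f(x)\quad\text{s.t.}\quad x\in M=\{x\in\mathbb R^n\mid g(x,y)\ge 0\ \text{ for all } y\in Y(x)\},$$

$$\text{where}\quad Y(x)=\{y\in\mathbb R^r\mid u_l(x,y)\ge 0,\ l\in L\}.$$

The set $L$ is finite, and throughout, $f,g,u_l$ are (Fréchet) differentiable on the whole space. Derivatives are row vectors. We write $D$ for the full derivative and $D_x,D_y$ for the partial ones.

Necessary first order conditions for GSIP can be found in [5], [6], and an introduction to the field in [4]. Still [7] asked when GSIP is a convex problem. His answer, Theorem 5 of [7], is announced there as the main result and is restated below as Theorem 1. It says that the Kuhn-Tucker condition implies global optimality if $f$, $-g$ and the $u_l$ are convex, the mapping $Y$ is concave, and the lower level satisfies a linear independence condition. Uniform boundedness of the sets $Y(x)$ is a standing assumption of that paper. Its results on numerical methods are independent of this theorem and are not treated here.

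The proof in [7], the only earlier one known to us, has four steps. The set $M$ is shown to be convex. The implicit function theorem provides local selections of $Y$ along which the active constraints stay active. Gradient inequalities for $f$, $g$ and the $u_l$ then yield local optimality. Finally, convexity of $M$ yields global optimality.

We apply the concavity of $Y$ at a different place. To compare the Kuhn-Tucker point $\bar x$ with a feasible point $x$, we prolong the segment from $x$ to $\bar x$ slightly *beyond* $\bar x$ and decompose the active index itself. This gives two inequalities whose sum is the required estimate. If $Y(x)$ is bounded, neither linear independence nor convexity of the $u_l$ is needed.

The ingredients are classical. Concave set-valued mappings and the concavity of the associated value functions are studied by Fiacco and Kyparisis [3]. Prolonging a segment is the familiar device for proving continuity of convex functions; for continuity results on concave set-valued mappings see [1], [2]. The reduction to inequality (6) below is the usual Kuhn-Tucker argument, also used in [7]. Our contribution is the way (6) is obtained. No result of these papers is used in the proofs.

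Section 2 fixes the notation and states Still's theorem. Section 3 proves a stronger statement. Section 4 discusses the boundedness assumption.

## 2 Preliminaries

For $\bar x\in M$ and $\bar y\in Y(\bar x)$, the active points and the active lower level indices are

$$Y_0(\bar x)=\{y\in Y(\bar x)\mid g(\bar x,y)=0\},\qquad L_0(\bar x,\bar y)=\{l\in L\mid u_l(\bar x,\bar y)=0\}.$$

The condition *LICQ* at $\bar y$ means that the vectors $D_yu_l(\bar x,\bar y)$, $l\in L_0(\bar x,\bar y)$, are linearly independent.

As in [7], the *Kuhn-Tucker condition* holds at $\bar x\in M$ if there are points $\bar y^j\in Y_0(\bar x)$ and multipliers $\bar\mu_j\ge0$, $\bar\gamma^j_l\ge 0$, $j=1,\dots,p$, for which the lower level Lagrange functions

$$\mathcal L^j=g-h^j,\qquad h^j=\sum_{l\in L_0(\bar x,\bar y^j)}\bar\gamma^j_l\,u_l,$$

satisfy

$$D_y\mathcal L^j(\bar x,\bar y^j)=0,\qquad j=1,\dots,p, \tag{1}$$

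$$Df(\bar x)=\sum_{j=1}^p\bar\mu_j\,D_x\mathcal L^j(\bar x,\bar y^j). \tag{2}$$

Directly from the definition of $h^j$,

$$h^j(\bar x,\bar y^j)=0,\qquad h^j(x,y)\ge0\quad\text{for all } x\in\mathbb R^n,\ y\in Y(x). \tag{3}$$

The convexity assumption is the following.

**A.** The function $f$ is convex, $g$ is concave in $(x,y)$, and $Y$ is *concave*, that is,

$$Y(\alpha x_1+(1-\alpha)x_2)\subset\alpha Y(x_1)+(1-\alpha)Y(x_2),\qquad x_1,x_2\in\mathbb R^n,\ 0<\alpha<1. \tag{4}$$

The standing assumptions of [7] are that $f,g,u_l$ are $C^2$-functions and that

$$Y(x)\subset C_0\quad\text{for one compact set } C_0 \text{ and all } x\in\mathbb R^n. \tag{5}$$

**Theorem 1** (Still [7, Theorem 5]) *Let these standing assumptions and A hold, and let $\bar x\in M$ satisfy the Kuhn-Tucker condition. If LICQ holds at $\bar y^1,\dots,\bar y^p$ and all $u_l$ are convex in $(x,y)$, then $\bar x$ minimizes $f$ on $M$.*

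## 3 Convex GSIP

Theorem 1 is a special case of the next result.

**Theorem 2** *Let A hold and let $Y(x)$ be bounded for each $x\in M$. Then every $\bar x\in M$ which satisfies the Kuhn-Tucker condition minimizes $f$ on $M$.*

**Proof.** Fix $x\in M$ and put $d=x-\bar x$. Convexity gives $f(x)-f(\bar x)\ge Df(\bar x)d$. So by (2) it suffices to show

$$D_x\mathcal L^j(\bar x,\bar y^j)\,d\ge0,\qquad j=1,\dots,p. \tag{6}$$

Fix $j$, omit it from the notation, and put $\bar z=(\bar x,\bar y)$. For $t>0$ we have $\bar x=\frac{t}{1+t}\,x+\frac1{1+t}(\bar x-td)$. By (4), the point $\bar y\in Y(\bar x)$ splits in the same way:

$$\bar y=\tfrac{t}{1+t}\,a_t+\tfrac1{1+t}\,b_t\qquad\text{with}\quad a_t\in Y(x),\quad b_t\in Y(\bar x-td). \tag{7}$$

Thus the vector $w_t=(d,\,a_t-\bar y)$ satisfies

$$\bar z+w_t=(x,a_t),\qquad \bar z-tw_t=(\bar x-td,\,b_t).$$

The vectors $w_t$ are bounded, because all $a_t$ lie in the fixed bounded set $Y(x)$. Hence, as $t\downarrow0$,

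$$\begin{aligned}
0&\le g(\bar z+w_t)\le Dg(\bar z)\,w_t,\\
0&\le \tfrac1t\,h(\bar z-tw_t)=-Dh(\bar z)\,w_t+o(1).
\end{aligned}$$

The first line uses $x\in M$, the concavity of $g$ and $g(\bar z)=0$. The second uses (3) and the differentiability of $h$ at $\bar z$. Adding the two lines and using (1), we get

$$0\le D\mathcal L(\bar z)\,w_t+o(1)=D_x\mathcal L(\bar z)\,d+o(1).$$

Letting $t\downarrow 0$ gives (6). □

The following variant of [7, Example 4] is covered by Theorem 2 although LICQ fails.

**Example 1** Let $n=1$, $r=3$, $f(x)=x$, $g(x,y)=x+y_1+\frac74$ and

$$u_\sigma(x,y)=1+x^2-\sigma^Ty,\qquad \sigma\in\{-1,1\}^3 .$$

Then $Y(x)=(1+x^2)B$, where $B$ is the octahedron $|y_1|+|y_2|+|y_3|\le1$. Inclusion (4) holds because $B$ is a convex set containing $0$ and $1+x^2$ is a positive convex function.

The point $\bar x=-\frac12$ is feasible, and its only active point is the vertex $\bar y=(-\frac54,0,0)$. The four constraints with $\sigma_1=-1$ are active there, so LICQ fails. Give each of them the multiplier $\frac14$. Then $h=1+x^2+y_1$ and $\mathcal L=\frac34+x-x^2$, so (1) and (2) hold with $\bar\mu=\frac12$. Theorem 2 shows that $\bar x$ is a global minimizer. Indeed, $M=[-\frac12,\frac32]$.

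## 4 The boundedness assumption

The proof of Theorem 1 is complete. This section only examines the role of the boundedness of $Y(x)$.

**Remark 1** It matters that Theorem 2 does not require the uniform bound (5). Taken literally on all of $\mathbb R^n$, conditions (4) and (5) force $Y$ to be constant. To see this, take arbitrary $x,\bar x\in\mathbb R^n$ and $\bar y\in Y(\bar x)$. The decomposition (7) uses only (4) and holds for all $t>0$. Since $b_t\in C_0$,

$$a_t-\bar y=(\bar y-b_t)/t\to0\qquad\text{as } t\to\infty .$$

The set $Y(x)$ is closed, so $\bar y\in Y(x)$. By symmetry, $Y(\bar x)=Y(x)$. Example 1 shows that the hypotheses of Theorem 2 do allow $Y$ to depend on $x$.

The argument in [7] makes no use of (5), so one may also read Theorem 1 without any boundedness assumption. That version has a short proof as well. It is a linearized form of Still's argument, in which a linear system replaces the implicit function theorem.

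**Theorem 3** *Let A hold and let $\bar x\in M$ satisfy the Kuhn-Tucker condition. Assume that LICQ holds at $\bar y^1,\dots,\bar y^p$ and that all $u_l$ are convex in $(x,y)$. Then $\bar x$ minimizes $f$ on $M$, whether or not the sets $Y(x)$ are bounded.*

**Proof.** Again it suffices to prove (6), and we keep the notation $x,d,\bar z$. By LICQ there is $e\in\mathbb R^r$ such that $w=(d,e)$ solves $Du_l(\bar z)w=0$ for all $l\in L_0(\bar x,\bar y)$. For these $l$, convexity gives $u_l(\bar z+tw)\ge0$. The remaining $u_l$ are positive near $\bar z$. So for small $t>0$,

$$\bar y+te\in Y(\bar x+td)\subset tY(x)+(1-t)Y(\bar x).$$

Write $\bar y+te=ta+(1-t)b$ with $a\in Y(x)$ and $b\in Y(\bar x)$. Since $g$ is concave and $x,\bar x\in M$,

$$g(\bar z+tw)\ge t\,g(x,a)+(1-t)\,g(\bar x,b)\ge0=g(\bar z).$$

Hence $Dg(\bar z)w\ge0$. By (1) and $Dh(\bar z)w=0$, we conclude that $D_x\mathcal L(\bar z)d=D\mathcal L(\bar z)w=Dg(\bar z)w\ge0$. □

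Boundedness and LICQ cannot both be omitted, even when the $u_l$ are convex.

**Example 2** Let $n=r=1$, $f(x)=-x$, $g(x,y)=x$ and

$$u_1(x,y)=y^2+y+x,\qquad u_2(x,y)=y^2-y+x .$$

Each $Y(x)$ contains all $y$ with $|y|$ sufficiently large. Therefore the right-hand side of (4) is $\mathbb R$, assumption A holds, and $M=[0,\infty)$. At $\bar x=0$, $\bar y=0$, the multipliers $\bar\gamma_1=\bar\gamma_2=1$ give $\mathcal L=-x-2y^2$. So (1) and (2) hold with $\bar\mu=1$, but $\bar x$ is not even a local minimizer.
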